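# Scaling Laws for Separately Trained Models: Modules, Parameters, and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural scaling laws describe the test error through one count of parameters, all of which are trained together. Ensembles and other modular systems instead train many small models separately and combine them afterwards. We determine what such parameters are worth in the sketched linear regression model of Lin et al. (2024).

Each of $K$ modules has its own $M$ Gaussian random features and is trained by an arbitrary algorithm on a common set of $N$ examples. The modules pass $W$ outputs in total to an arbitrary head. For a power-law spectrum of degree $a>1$ and a source condition of degree $1<b<a+1$, the smallest achievable reducible risk is
$$\Theta\big(M_{\rm eff}^{-(b-1)}+N^{-(b-1)/b}\big),\qquad M_{\rm eff}=W+M\log^{2/a}(2K).$$
Joint training would give $M_{\rm eff}=KM$. The lower bound in $M_{\rm eff}$ holds even if the modules have unlimited data and the head knows the target. The logarithmic gain is attained by combining ridge predictors with weights of alternating sign.

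## 1 Introduction

Large training runs are planned with empirical laws of the form
$$\mathcal R(M,N)\approx \mathcal R^*+c_1M^{-a_1}+c_2N^{-a_2},\tag{1}$$
where $M$ counts parameters and $N$ counts examples (Kaplan et al., 2020; Hoffmann et al., 2022). Lin et al. (2024) proved such a law for linear regression on $M$ randomly sketched features, trained by stochastic gradient descent (SGD). If the covariance eigenvalues decay as $i^{-a}$ and the prior is isotropic, their exponents are $a_1=a-1$ and $a_2=(a-1)/a$.

**A hidden hypothesis.** Formula (1) concerns parameters that are fitted jointly, and this is why a large run needs tightly connected hardware. It would be easier to train $K$ models of size $M$ on separate machines and combine their outputs. Together these models have as many features and parameters as one model of size $KM$.

Plain averaging is known to fall short of the large model, but averaging is only one option. The small models could be trained to complement one another, and the combining rule could be nonlinear and learned from data. *What is the largest model that $K$ separately trained models can replace?*

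**Our answer.** We settle this question in the model of Lin et al. (2024), up to constant factors. Each module may use any training algorithm, and the modules send $W$ linear outputs in total to a head, which may be any function. The optimal risk is
$$\mathcal R^*+\Theta\bigg(\frac1{M_{\rm eff}^{\,b-1}}\bigg)+\Theta\bigg(\frac1{N^{(b-1)/b}}\bigg),\qquad M_{\rm eff}:=\underbrace{W}_{\text{head}}+\underbrace{M\log^{2/a}(2K)}_{\text{modules}},\tag{2}$$
where $b=a$ for the isotropic prior (Theorem 4.1).

Up to a logarithm, *the model size in the scaling law is the size of the largest jointly trained part*. The logarithm is a real gain, and it grows without bound. However, it takes exponentially many modules to multiply the effective size by a given factor. Polynomially many suffice if each module may see the prediction of its predecessors (Proposition 4.2).

The main work is the lower bound. It rests on an exact identity for Gaussian matrices, which limits what a module can infer about its own sketch.

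**Relation to practice.** Separate training is used in deep ensembles (Lobacheva et al., 2020) and in communication-free language model training (Li et al., 2022). Chen et al. (2025) report that $K$ parallel streams act like a factor of order $\log K$ in parameter count. Their streams share weights, so the resemblance to (2) is only an analogy. Our theorems concern linear modules with independent random features.

**Notation.** The symbols $c,C,\lesssim,\gtrsim,\asymp,\Theta$ involve positive constants that depend only on $a$, $b$ and the constants in Assumptions 1 and 2. For a positive semidefinite $\Sigma$, let $\|w\|_\Sigma^2=w^\top\Sigma w$ and $\mathrm{df}_\Sigma(\nu)=\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}$. Scalars added to matrices denote multiples of the identity. Unmarked matrix norms are operator norms.

## 2 Related work

**Theory of scaling laws.** Besides Lin et al. (2024), sketched linear models were studied by Bordelon et al. (2024) and Paquette et al. (2024). Lin et al. (2025) improved the data exponent by reusing examples. These works analyze specified algorithms. We optimize over all algorithms, subject to a constraint on which parameters are trained together.

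**Ensembles of sketched models.** An average of many sketched ridge predictors behaves like one ridge predictor with an inflated penalty (LeJeune et al., 2024; Patil and LeJeune, 2024). In our setting that penalty is at least of order $M^{-a}$, which corresponds to an effective size $O(M)$ for every $K$. Lemma E.1 is a finite-size version of this equivalence.

The closest work is Ruben et al. (2025). Using deterministic risk estimates, they show that a uniform average of random feature ridge predictors does not beat one tuned model of the same total size, and they derive its scaling exponents. Their analysis does not cover other modules or other heads. To our knowledge, no lower bound for all of these was known.

**Extrapolation and moment matching.** Learning the weights of an ensemble is known as stacking (Breiman, 1996). Cancelling the bias of ridge regression by signed combinations is Richardson extrapolation (Bach, 2021). Our weights come from the classical rational analogues of Chebyshev polynomials (Borwein and Erdélyi, 1995).

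Extrapolation from inexact values has known limits, both for analytic functions (Demanet and Townsend, 2019) and for ridge bias curves (arXiv:2612.50236). Kong and Valiant (2018) use moment matching and unbiased estimates of covariance powers to study the estimation of the noise level. Both ideas appear in our lower bound. There the unbiased estimates serve to prove impossibility, with a number of matched moments that grows with $K$.

**Interaction.** Karbasi and Larsen (2024) show that boosting with adversarial weak learners is exponentially costly to parallelize. Our bound holds for a fixed natural distribution and for cooperating learners. Proposition 4.2 is an application of the relaxed greedy algorithm (Barron et al., 2008).

## 3 Setup

Let $x\in\ell^2$ be a covariate with covariance $H$, and let $y$ be its response. The risk of a predictor is $\mathcal R(f)=\mathbb E(f(x)-y)^2$. The training set consists of $N$ independent examples $(x_t,y_t)$.

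Let $S_1,\dots,S_K$ be sketch matrices with $M$ rows and independent $\mathcal N(0,1/M)$ entries. They are independent of each other, of the target and of the examples. Following Lin et al. (2024), a learner observes sketched examples and does not observe the sketch.

**Definition 3.1 (Separately trained modules).** Fix $r_1,\dots,r_K\in\{1,\dots,M\}$ and let $W=\sum_jr_j$. A *modular model* is a predictor
$$f(x)=h\big(V_1^\top S_1x,\dots,V_K^\top S_Kx\big),\qquad V_j\in\mathbb R^{M\times r_j},\quad h:\mathbb R^W\to\mathbb R .$$
Its modules are *separately trained* if each $V_j$ is a measurable function of $(S_jx_t,y_t)_{t\le N}$ and of an independent random seed, which the modules may share. The head $h$ may be chosen in any way from the data of all modules.

Different modules may use different algorithms. An ensemble has $r_j=1$ and $W=K$. At the other extreme, $r_j=M$ gives the head all $KM$ features.

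**Risk decomposition.** We write
$$\mathcal R(f)=\underbrace{\inf_{f'}\mathcal R(f')}_{\mathsf{Irreducible}}+\underbrace{\inf_h\mathcal R-\inf_{f'}\mathcal R(f')}_{\mathsf{Approx}}+\underbrace{\mathcal R(f)-\inf_h\mathcal R}_{\mathsf{Excess}},$$
where $\inf_h$ is taken with the trained modules fixed. Thus $\mathsf{Approx}$ is the error that remains under an oracle head.

## 4 Scaling laws

Gaussian sketches are rotation invariant, so we take $H=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$.

**Assumption 1 (Distributional conditions).**

1. **Gaussian design.** $x\sim\mathcal N(0,H)$.
2. **Well-specified model.** $y=\langle x,w^*\rangle+\sigma\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,1)$ and $\sigma\asymp1$.
3. **Source condition.** The coordinates of $\theta:=H^{1/2}w^*$ are independent centered Gaussians with $\mathbb E\theta_i^2\asymp i^{-b}$.

**Assumption 2 (Power-law spectrum).** $\lambda_i\asymp i^{-a}$ and $\lambda_i-\lambda_{i+1}\lesssim i^{-a-1}$, where $a>1$ and $1<b<a+1$.

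This is the range of exponents in Theorem 4.2 of Lin et al. (2024). We add that the noise and prior are Gaussian, and we add the bound on eigenvalue gaps. The gap bound holds for $\lambda_i=i^{-a}$ and is used only in the lower bound.

**Theorem 4.1 (Scaling law).** *Suppose Assumptions 1 and 2 hold, and let $M_{\rm eff}=W+M\log^{2/a}(2K)$. For all $K,M,N\ge1$ and all $r_1,\dots,r_K$,*
$$\inf\ \mathbb E\,\mathcal R(f)=\sigma^2+\Theta\big(M_{\rm eff}^{1-b}+N^{(1-b)/b}\big).$$
*The infimum is over all ways of training a modular model with separately trained modules. The expectation is over the target, the sketches, the data and the seed.*

For $K=1$ and $b=a$, this is the rate that Lin et al. (2024) obtain for SGD, without their logarithmic factor in $N$.

**The value of an ensemble.** An ensemble of $K\le M$ models has effective size $\Theta(M\log^{2/a}(2K))$. To match a single model of size $tM$ up to constants, the number of members that is necessary and sufficient is
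$$\min\big\{e^{\Theta(t^{a/2})},\ \Theta(tM)\big\}.$$
In the second case the head is itself as large as the model being replaced, and untrained members do equally well.

**Allocation of parameters.** Split $P$ parameters into an ensemble with $K=P^{s}$ and $M=P^{1-s}$. Up to logarithms, the parameter exponent falls from $b-1$ to $(b-1)\max\{s,1-s\}$. A balanced split halves it, whatever algorithm is used.

Now measure compute by $\mathsf C=KMN$, the number of feature values read. The best reducible risk is $\Theta(\mathsf C^{-(b-1)/(b+1)})$. It is attained only if $K=O(1)$ or $W\asymp KM$.

**Gating.** One extra module can pass all of its $M$ features to the head, which can use them to select or reweight the other modules for each input. This changes $M_{\rm eff}$ by a constant factor. A router of the same size as a module therefore cannot improve the law.

### 4.1 Scaling law with interaction

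The loss in Theorem 4.1 is caused by the lack of interaction. Suppose instead that the modules are trained in sequence. Let $f_0=0$ and $\eta_j=2/(j+1)$. Module $j$ fits the response $y-(1-\eta_j)f_{j-1}(x)$ by population ridge regression, obtaining $v_j$, and sets
$$f_j(x)=(1-\eta_j)f_{j-1}(x)+\langle v_j,S_jx\rangle .$$

**Proposition 4.2.** *For $M\ge10$ and a suitable penalty of order $M^{-a}$, we have $\mathbb E\mathcal R(f_K)-\sigma^2\lesssim(MK^{1/a})^{1-b}$.*

With unlimited data, passing one scalar prediction between modules thus raises the gain from $\log^{2/a}K$ to at least $K^{1/a}$.

## 5 Bounds on the approximation error

Theorem 4.1 follows from the two results in this section. Both are stated under Assumptions 1 and 2.

Fix $\nu_0=C_0M^{-a}$, where the constant $C_0\ge1$ is large enough that $\mathrm{df}_H(\nu_0)\le M/16$. Form $L$ teams of $\lfloor K/L\rfloor$ modules. Every module $j$ in team $l$ uses the same $n$ examples to minimize
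$$\frac1n\sum_{t\le n}\big(\langle v,S_jx_t\rangle-y_t\big)^2+\nu_l\|v\|^2,\qquad \nu_l=\nu_0(1+l/L).$$
Let $\bar w_l$ be the average of the resulting predictors $S_j^\top v_j$ over team $l$.

**Theorem 5.1 (An upper bound).** *Let $M\ge10$, $1\le L\le K$, $k=ML^{2/a}$ and $n\ge Ck$. Then*
$$\mathbb E\min_{\omega\in\mathbb R^L}\Big\|\sum_l\omega_l\bar w_l-w^*\Big\|_H^2\lesssim k^{1-b}+\frac kn+\frac{C^L}{\min\{K,M\}}\Big(M^{1-b}+\frac Mn\Big).$$

A signed combination of $L$ teams divides the effective penalty by $L^2$. Its weights have size up to $C^L$, and averaging absorbs this amplification when $L$ is a small multiple of $\log\min\{K,M\}$.

**Theorem 5.2 (A lower bound).** *For any separately trained modules, $\mathsf{Approx}\gtrsim M_{\rm eff}^{1-b}$ with probability at least $1/2$. This remains true if module $j$ is also given $w^*$ and the exact law of $(S_jx,y)$.*

The proof has three parts.

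1. We build a test vector $g$ with $\langle g,\theta\rangle=1$ that is essentially orthogonal to $H\theta,\dots,H^L\theta$ (Lemma C.3). Its norm is small enough when $L^2\asymp(M_{\rm eff}/M)^a$.
2. No module can align with $g$. The squared overlap of a normalized output with $g$ is at most of order $1+M2^{-L}$ times the natural bound for an untrained output (Lemma D.1).
3. The head cannot amplify these small overlaps, because large weights also amplify the noise in the sketches (Lemma E.2).

## 6 Conclusion

In sketched linear regression, $K$ separately trained modules of size $M$ under a head of width $W$ are worth $\Theta(W+M\log^{2/a}(2K))$ jointly trained parameters. This is optimal over all training algorithms and all heads.

Several questions remain open. We have no matching bounds for a limited number of rounds of interaction, which lies between Theorem 4.1 and Proposition 4.2. We do not treat smoother targets with $b\ge a+1$, or spectra with large gaps. Finally, modules that learn their features may be able to specialize, and our lower bound does not apply to them.

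# Appendix

## A Preliminary

The vectors $w^*$ and $S^\top v$ may have infinite Euclidean norm, but their $H$-norms are finite almost surely. A linear predictor $w$ has risk $\sigma^2+\|w-w^*\|_H^2$.

Let $Y_j=\sqrt M\,S_jH^{1/2}$. Its columns are independent, and the $i$th has law $\mathcal N(0,\lambda_iI_M)$. Given the trained modules, their outputs and $y$ are jointly Gaussian, so the best head is linear. Hence
$$\mathsf{Approx}=\min_{\beta_j\in\mathbb R^{r_j}}\Big\|\theta-\sum_jY_j^\top V_j\beta_j\Big\|^2.\tag{3}$$

Let $w^*_{\le m}$ keep the coordinates $i\le m$ of $w^*$. Since $1<b<a+1$, direct summation gives, for $m\ge1$,
$$\mathrm{df}_H(m^{-a})\lesssim m,\qquad \mathbb E\|w^*-w^*_{\le m}\|_H^2+m^{-a}\,\mathbb E\|w^*_{\le m}\|^2\lesssim m^{1-b}.\tag{4}$$

We use the following known facts.

- **(F1)** Let $Z$ be a standard Gaussian matrix with $M$ rows and let $\Gamma$ be fixed. Then $\|Z\Gamma\|\le\|\Gamma\|_F+(\sqrt M+t)\|\Gamma\|$ with probability at least $1-e^{-t^2/2}$ (Chevet's inequality and Gaussian concentration).
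- **(F2)** Let $\|\Sigma\|\le1$ and $n\ge C(1+\operatorname{tr}\Sigma)$. The sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$ satisfies $\|\hat\Sigma-\Sigma\|\le1/2$ with probability at least $1-e^{-cn}$ (Koltchinskii and Lounici, 2017).
- **(F3)** For $n\ge CM$, the least eigenvalue $\varpi$ of the sample covariance of $n$ draws from $\mathcal N(0,I_M)$ satisfies $\mathbb E\varpi^{-4}\lesssim1$ (see Mourtada, 2022).
- **(F4)** Suppose $d$ features and a response are jointly centered Gaussian, with optimal risk $R_0$. Least squares on $n>d+1$ examples has expected risk at most $R_0(1+d/(n-d-1))$.
- **(F5)** Let independent random vectors in $\mathbb R^d$ have bounded densities $p_j$, and let their sum have density $p$. Then $\|p\|_\infty^{-2/d}\ge e^{-1}\sum_j\|p_j\|_\infty^{-2/d}$ (Bobkov and Chistyakov, 2014).

## B Proofs in Section 4

### B.1 Proof of Proposition 4.2

Take $\nu\in[\nu_0,2\nu_0]$, and represent a linear predictor $w$ by $H^{1/2}w$. Population ridge regression then maps a target $u\in\ell^2$ to $Bu$, where
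$$B=H^{1/2}S^\top(SHS^\top+\nu)^{-1}SH^{1/2},\qquad 0\preceq B\preceq I.$$
Lemma E.1(2) gives $\mathbb EB\succeq H(H+C\nu)^{-1}$. Therefore
$$\mathbb E_S\|u-Bu\|^2\le\sum_i\frac{C\nu\,u_i^2}{\lambda_i+C\nu}=\min_w\big\{\|u-H^{1/2}w\|^2+C\nu\|w\|^2\big\}.\tag{5}$$

Let $u_j$ represent $f_j$, let $e_j=\mathbb E\|\theta-u_j\|^2$, and let $m=MK^{1/a}$. Apply (5) with $u=\theta-(1-\eta_j)u_{j-1}$ and $w=\eta_jw^*_{\le m}$. Convexity of the squared norm and (4) give
$$e_j\le(1-\eta_j)e_{j-1}+Cm^{1-b}\big(\eta_j+K\eta_j^2\big).$$
Since $\eta_1=1$, induction yields $e_j\le Cm^{1-b}(1+4K/(j+1))$. Take $j=K$. ∎

### B.2 Proof of Theorem 4.1

**Lower bound.** Theorem 5.2 gives the term $M_{\rm eff}^{1-b}$. For the other term, reveal the unsketched data. The Bayes excess risk is the expected sum of the posterior variances of the $\theta_i$. Revealing all other coordinates of $\theta$ can only lower the $i$th expected variance. Jensen's inequality then bounds it below by $(1/\mathbb E\theta_i^2+N/\sigma^2)^{-1}$. These bounds sum to $\Theta(N^{(1-b)/b})$.

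**Upper bound.** The zero predictor has excess risk $O(1)$. It handles bounded $N$, as well as the cases $d<10$ and $M<10$ below. Split the data into two sets of size $n=\lfloor N/2\rfloor$. We use the better of two constructions.

*A wide head.* The modules pass on raw features, and the head runs least squares on $d=\min\{W,\lfloor N^{1/b}\rfloor\}$ of them. These form a Gaussian sketch with $d$ rows. By Proposition 4.2 with one module and by (F4), the excess risk is $\lesssim d^{1-b}+d/N\lesssim d^{1-b}$.

*A signed ensemble.* Let $L=\max\{1,\lfloor c\log\min\{K,M\}\rfloor\}$. Choose $c$ so small that $C^LL^2\lesssim\min\{K,M\}$, with $C$ from Theorem 5.1. If $k=ML^{2/a}$ exceeds $N^{1/b}$, decrease $L$ toward $1$, and then decrease $M$, stopping once $k\le N^{1/b}$. Each step changes $k$ by a bounded factor. As $b>1$, we have $n\ge Ck$ for large $N$.

Train the modules on the first set. Fit the head by least squares on the $L$ team averages, using the second set. Since $L^{-2}M^{1-b}\le k^{1-b}$, Theorem 5.1 and (F4) give excess risk $\lesssim k^{1-b}$.

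It remains to check that $W+ML^{2/a}\asymp M_{\rm eff}$ for the initial $L$ and $M$. If $K\le M^2$, then $L\asymp\log(2K)$. Otherwise $M\log^{2/a}(2K)\lesssim K\le W$. ∎

## C Approximation error

### C.1 An upper bound

**Lemma C.1 (Weights).** *Let $\kappa_1,\dots,\kappa_L\in[\nu_0,4\nu_0]$ satisfy $|\kappa_l-\kappa_j|\ge\nu_0|l-j|/L$, and let $k=ML^{2/a}$. There are weights with $|\omega_l|\le C^L$ such that $\varphi(\lambda)=\sum_l\omega_l/(\lambda+\kappa_l)$ satisfies, with $m=k$ and for all $\lambda\ge0$,*
$$|\varphi(\lambda)|\lesssim\frac1{\lambda+m^{-a}},\qquad|1-\lambda\varphi(\lambda)|\lesssim\frac{m^{-a}}{\lambda+m^{-a}}.\tag{6}$$

*Proof.* Let $t_l=\kappa_l^{-1/2}$ and $\bar t=\sum_lt_l$, so that $\bar t^{\,2}\asymp k^a$. Define
$$\phi=\sum_l\arctan(t_l\sqrt\lambda),\qquad\rho(\lambda)=\frac{\sin^2\phi}{\bar t^{\,2}\lambda}.$$
We have
$$\sin^2\phi=\frac12-\frac{e^{2\mathrm i\phi}+e^{-2\mathrm i\phi}}4,\qquad e^{2\mathrm i\phi}=\prod_l\frac{1+\mathrm it_l\sqrt\lambda}{1-\mathrm it_l\sqrt\lambda}.$$
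So $\rho$ is a rational function of $\lambda$. It has simple poles at the points $-\kappa_l$, vanishes at infinity, and satisfies $\rho(0)=1$. Computing residues gives
$$\rho(\lambda)=\sum_l\frac{\omega_l\kappa_l}{\lambda+\kappa_l},\qquad\omega_l=\frac{t_l^2}{\bar t^{\,2}}\prod_{j\ne l}\frac{t_l+t_j}{t_l-t_j}.$$
Thus $\sum_l\omega_l=1$ and $\rho=1-\lambda\varphi$. Each factor in the product has modulus at most $16L/|l-j|$. Hence
$$|\omega_l|\le\frac{(16L)^{L-1}}{(l-1)!\,(L-l)!}\le(32e)^L.$$

Put $s=\bar t\sqrt\lambda$. From $s-s^3/3\le\phi\le s$ we obtain $0\le\rho\le\min\{1,s^{-2}\}$ and $1-\rho\lesssim\min\{1,s^2\}$. These inequalities give (6). ∎

Let $X$ be the design matrix of the $n$ examples. Write $\hat H=X^\top X/n$ and $\hat p=\frac1n\sum_ty_tx_t$.

**Lemma C.2 (Spectral filters).** *Let an event $\mathcal E$ and a function $\varphi$ depend only on $X$, and suppose (6) holds on $\mathcal E$. Then*
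$$\mathbb E\,\mathbf 1_{\mathcal E}\big\|\varphi(\hat H)\hat p-w^*_{\le m}\big\|^2_{\hat H+m^{-a}}\lesssim m^{1-b}+m/n.$$

*Proof.* Let $e=X(w^*-w^*_{\le m})$ and let $\varepsilon$ be the noise vector. The vector inside the norm equals
$$-(I-\hat H\varphi(\hat H))w^*_{\le m}+\varphi(\hat H)X^\top e/n+\sigma\varphi(\hat H)X^\top\varepsilon/n.$$
By (6), the first two terms have squared norms $\lesssim m^{-a}\|w^*_{\le m}\|^2$ and $\lesssim\|e\|^2/n$. Given $X$, the third has expected squared norm $\lesssim\mathrm{df}_{\hat H}(m^{-a})/n$. By concavity, $\mathbb E\,\mathrm{df}_{\hat H}\le\mathrm{df}_H$. Now apply (4). ∎

**Proof of Theorem 5.1.** Let $\mathcal E$ be the event that
$$H+k^{-a}\preceq2(\hat H+k^{-a})\qquad\text{and}\qquad\operatorname{tr}\hat H(H+\nu_0)^{-1}\le2\,\mathrm{df}_H(\nu_0).$$
By (F2) and Bernstein's inequality, $\mathcal E$ fails with probability at most $2e^{-cn}$. Off $\mathcal E$ we take $\omega=0$, which contributes $O(e^{-cn})$.

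On $\mathcal E$ we have $\mathrm{df}_{\hat H}(\nu_0)\le4\,\mathrm{df}_H(\nu_0)\le M/4$. So Lemma E.1 applies with $\Sigma=\hat H$. The numbers $\kappa_l=\kappa(\nu_l)$ depend only on $X$ and satisfy the hypotheses of Lemma C.1. Take the weights from that lemma, and let $\hat w_l=(\hat H+\kappa_l)^{-1}\hat p$. Then
$$\sum_l\omega_l\bar w_l-w^*=\big(\varphi(\hat H)\hat p-w^*\big)+\sum_l\omega_l\big(\mathbb E_S\bar w_l-\hat w_l\big)+\sum_l\omega_l\big(\bar w_l-\mathbb E_S\bar w_l\big).$$

*The first term.* By Lemma C.2 and (4), its expected squared $H$-norm on $\mathcal E$ is $\lesssim k^{1-b}+k/n$.

*The second term.* A module in team $l$ returns $S^\top(S\hat HS^\top+\nu_l)^{-1}S\hat p$. Work in an eigenbasis of $\hat H$, with eigenvalues $\mu_i$. Lemma E.1 gives
$$\|\mathbb E_S\bar w_l-\hat w_l\|_H^2\le2\|\mathbb E_S\bar w_l-\hat w_l\|^2_{\hat H+\kappa_l}\lesssim\frac1M\sum_i\frac{\kappa_l^2\hat p_i^2}{(\mu_i+\kappa_l)^3}\le\frac{\kappa_l\|\hat w_l\|^2}M.$$
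The filter $1/(\lambda+\kappa_l)$ satisfies (6) with $m=M$. Hence Lemma C.2 and (4) give $\mathbb E\,\mathbf 1_{\mathcal E}\kappa_l\|\hat w_l\|^2\lesssim M^{1-b}+M/n$.

*The third term.* Given the data, the modules in a team are independent and identically distributed. If $v$ is the solution of one of them, then
$$\mathbb E\|\bar w_l-\mathbb E_S\bar w_l\|_H^2\le\lfloor K/L\rfloor^{-1}\,\mathbb E\|S^\top v-w^*\|_H^2.$$
Let $v_\circ$ be the population ridge solution with the same sketch and penalty. By (4) and (5), $\mathbb E\|S^\top v_\circ-w^*\|_H^2\lesssim M^{1-b}$.

Now condition on $S$ and $\theta$, and let $A=SHS^\top$. We have $v-v_\circ=(S\hat HS^\top+\nu_l)^{-1}\xi$, where
$$\xi=\frac1n\sum_tSx_t\big(y_t-\langle v_\circ,Sx_t\rangle\big)-\nu_lv_\circ .$$
This is an average of independent centered products of Gaussians. Consequently $(\mathbb E\|A^{-1/2}\xi\|^4)^{1/2}\lesssim(\sigma^2+\|\theta\|^2)M/n$.

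With $\varpi$ as in (F3), we have $S\hat HS^\top\succeq\varpi A$, and so $\|v-v_\circ\|_A\le\varpi^{-1}\|A^{-1/2}\xi\|$. Cauchy–Schwarz and averaging over $\theta$ give $\mathbb E\|v-v_\circ\|_A^2\lesssim M/n$.

Combining the three terms with $|\omega_l|\le C^L$ proves the theorem. ∎

### C.2 A lower bound

Divide the coordinates into *blocks* $\{5l-4,\dots,5l\}$, $l\ge1$. Let $\theta_{(l)}$ be the restriction of $\theta$ to block $l$, and let $\bar\lambda_l=\lambda_{5l}$. Let $D=C_1M$, where the integer constant $C_1$ is fixed in Appendix D. Let $M_0$ be a sufficiently large constant.

**Lemma C.3 (Test coefficients).** *Suppose $M\ge M_0$ and $1\le L\lesssim\log M$, and let $k=ML^{2/a}$. With probability at least $0.9$ over $\theta$, there are numbers $\alpha_l$ such that*
$$\sum_l\alpha_l=1,\qquad\sum_l\alpha_l\bar\lambda_l^{\,p}=0\quad(1\le p\le L),\qquad|\alpha_l|\lesssim\frac1l\Big(\frac lk\Big)^{a/2}.$$
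*They are supported on blocks with $5D<l\lesssim k$ and $\|\theta_{(l)}\|^2\gtrsim l^{-b}$.*

*Proof.* Let $\Lambda=\bar\lambda_{5D}/2$ and $\delta=c/L^2$. Partition $(0,\Lambda]$ into cells $(\Lambda e^{-(s+1)\delta},\Lambda e^{-s\delta}]$, $s\ge0$. A block whose value $\bar\lambda_l$ lies in cell $s$ has $l>5D$ and $l\asymp l_s:=Me^{s\delta/a}$. The gap condition gives $\log(\bar\lambda_l/\bar\lambda_{l+1})\lesssim1/l$. So cell $s$ contains $\gtrsim\delta l_s$ blocks.

Call a block *good* if $\|\theta_{(l)}\|^2\ge cl^{-b}$. For small $c$, blocks are good independently with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the blocks in every cell are good, except with probability $\sum_se^{-c\delta l_s}\le0.1$. Fix such a $\theta$.

Set $\chi_0=1/4$ and $\chi_j=j^2$ for $1\le j\le L$. Draw $U$ uniformly from $[0,1]$. For each $j$, choose a uniformly random good block $l(j)$ from the cell containing $\Lambda e^{-U}\chi_j/L^2$. Define
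$$p_j=\prod_{i\ne j}\frac{\bar\lambda_{l(i)}}{\bar\lambda_{l(i)}-\bar\lambda_{l(j)}}.$$
By Lagrange interpolation, $\sum_jp_jP(\bar\lambda_{l(j)})=P(0)$ for every polynomial $P$ of degree at most $L$.

The ratio $\bar\lambda_{l(j)}/\bar\lambda_{l(i)}$ is within a factor $e^{2\delta}$ of $\chi_j/\chi_i$, and $\chi_j/|\chi_i-\chi_j|\le2L$. So the chosen values are distinct, and $|p_j|\le2\prod_{i\ne j}\chi_i/|\chi_i-\chi_j|$. For $j=0$ this product is at most $\pi/2$ by Wallis's formula. For $j\ge1$ it equals
$$\frac{1/4}{j^2-1/4}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\lesssim\frac1{j^2}.$$
In both cases $|p_j|\lesssim1/\chi_j$.

Put $\alpha_l=\mathbb E\sum_jp_j\mathbf 1\{l(j)=l\}$, where the expectation is over these random choices. The moment identities follow by averaging. Moreover $\mathbb P(l(j)=l)\lesssim\delta\cdot(\delta l)^{-1}=1/l$, and this probability is zero unless $\chi_j\asymp(k/l)^a$. That condition forces $l\lesssim k$, and the sum of $1/\chi_j$ over such $j$ is $\lesssim(l/k)^{a/2}$. ∎

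**Proof of Theorem 5.2.** Let $L=\lceil\log_2(2K)\rceil$. A module can discard features, so enlarging $M$ only enlarges the class of models. Replace $M$ by $\max\{M,\lceil W/L^{2/a}\rceil,M_0\}$ and put $k=ML^{2/a}$. Then $k$ is of the order of the original $M_{\rm eff}$, and $W\le k$. Since $2^{L-2}\le K\le ML^2$, we have $L\lesssim\log M$. By (3), we may assume that each $V_j$ has orthonormal columns.

*The test vector.* Fix $\theta$ and $\alpha$ as in Lemma C.3, and define
$$g=\sum_l\alpha_l\frac{\theta_{(l)}}{\|\theta_{(l)}\|^2},\qquad\gamma_l=\frac{\alpha_l\bar\lambda_l^{1/2}}{\|\theta_{(l)}\|}.\tag{7}$$
On the support of $\alpha$ we have $M\le l\lesssim k$ and $\gamma_l^2\lesssim l^{b-2}k^{-a}$. Summing gives
$$\langle g,\theta\rangle=1,\qquad\|g\|^2\lesssim k^{b-1},\qquad\sum_l\gamma_l^2+M\max_l\gamma_l^2\lesssim k^{b-a-1}.$$

*The overlaps are small.* With $\theta$ fixed, the law of $(S_jx,y)$ depends on $S_j$ only through $(Y_jY_j^\top,Y_j\theta)$. So the pair $(Y_j,V_j)$ has the same law as if $V_j$ were computed from these two statistics and independent randomness. Lemma D.1 therefore applies to each module. By Markov's inequality, with probability at least $0.9$,
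$$\sum_j\|V_j^\top Y_jg\|^2\lesssim(W+KM2^{-L})\,k^{b-a-1}\lesssim k^{b-a}.\tag{8}$$

*The weights are small.* Let $\beta=(\beta_j)$ attain the minimum in (3), and let $\Delta=\theta-\sum_jY_j^\top V_j\beta_j$. Take $d=\lceil Ck\rceil$. Choose $d$ orthonormal vectors that are supported on the first $d+1$ coordinates and orthogonal to $w^*_{\le d+1}$. Let $O$ have these vectors as rows, and put $\Pi=OH^{-1/2}$. Then $\Pi\theta=0$ and $\|\Pi\|^2\le1/\lambda_{d+1}\lesssim k^a$.

Condition on the unsketched data and the seed. The matrices $Z_j=Y_j\Pi^\top$ remain standard Gaussian, and the pairs $(Z_j,V_j)$ are independent across $j$. By Lemma E.2, with probability at least $0.9$,
$$k\|\beta\|^2\lesssim\Big\|\sum_jZ_j^\top V_j\beta_j\Big\|^2=\|\Pi\Delta\|^2\lesssim k^a\|\Delta\|^2.\tag{9}$$

*Conclusion.* When (8) and (9) both hold,
$$1=\langle g,\theta\rangle\le\|g\|\|\Delta\|+\|\beta\|\Big(\sum_j\|V_j^\top Y_jg\|^2\Big)^{1/2}\lesssim k^{(b-1)/2}\|\Delta\|.$$
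Thus $\mathsf{Approx}=\|\Delta\|^2\gtrsim k^{1-b}$ with probability at least $0.9\cdot0.8>1/2$. ∎

## D What a module can infer about its sketch

**Lemma D.1.** *Let $M\ge M_0$ and $1\le L\le M$, and fix $\theta\in\ell^2$. Let $\alpha$ be finitely supported on blocks $l>5D$ with $\theta_{(l)}\ne0$. Suppose $\sum_l\alpha_l\bar\lambda_l^{\,p}=0$ for $1\le p\le L$, and define $g$ and $\gamma_l$ by (7).*

*Let $Y=\sqrt M\,SH^{1/2}$. Let $V\in\mathbb R^{M\times r}$ have orthonormal columns and be a function of $(YY^\top,Y\theta)$ and of independent randomness. Then*
$$\mathbb E\|V^\top Yg\|^2\lesssim(r+M2^{-L})\,\Omega,\qquad\Omega:=\sum_l\gamma_l^2+M\max_l\gamma_l^2.$$

*Proof.* We condition on the independent randomness throughout.

**Step 1: equalize the eigenvalues within blocks.** Let $P$ be the law of $Y$. Consider the blocks $l$ that lie in $(D,5D]$ or in the support of $\alpha$. Let $P'$ be the law obtained by giving all five columns of each such block the variance $\bar\lambda_l$.

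By the gap condition, $\epsilon_i:=\lambda_i/\bar\lambda_l-1=O(1/l)$ for $i$ in block $l$. Hence
$$\mathbb E_{P'}\Big(\frac{dP}{dP'}\Big)^2=\prod_i(1-\epsilon_i^2)^{-M/2}\le e^{CM/D}\lesssim1.$$
By Cauchy–Schwarz, it suffices to prove
$$\big(\mathbb E_{P'}\|V^\top Yg\|^4\big)^{1/2}\lesssim(r+M2^{-L})\,\Omega.\tag{10}$$

From now on we work under $P'$. In each modified block, choose an orthonormal basis in which $\theta_{(l)}$ has coordinates $\|\theta_{(l)}\|\,(0,\frac12,\frac12,\frac12,\frac12)$. In this basis the columns of $Y$ are $\bar\lambda_l^{1/2}z_{l,q}$ for $q=0,\dots,4$, with independent $z_{l,q}\sim\mathcal N(0,I_M)$. Define
$$F:=Yg=\frac12\sum_l\gamma_l\sum_{q=1}^4z_{l,q},\qquad F_0:=\sum_l\gamma_lz_{l,0}.$$

**Step 2: compute under a Fourier weight.** Fix a real symmetric matrix $T$ and a vector $t\in\mathbb R^M$. Put
$$\mathsf e=\exp\big(\mathrm i\operatorname{tr}(TYY^\top)+\mathrm i\,t^\top Y\theta\big),\qquad[\![\,\cdot\,]\!]=\frac{\mathbb E[\,\cdot\;\mathsf e]}{\mathbb E\,\mathsf e}.$$
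The weight $\mathsf e$ is a product over columns, and its mean is nonzero. So $[\![\cdot]\!]$ factorizes over functions of disjoint sets of columns.

Suppose a standard Gaussian column $z$ contributes $\lambda zz^\top$ to $YY^\top$ and $uz$ to $Y\theta$. Gaussian integration shows that, under $[\![\cdot]\!]$, it has the moments of a Gaussian vector with complex covariance and mean
$$R(\lambda):=(I-2\mathrm i\lambda T)^{-1}\qquad\text{and}\qquad\mathrm iuR(\lambda)t.$$
Write $R_l=R(\bar\lambda_l)$. In this sense $F$ and $F_0$ are both Gaussian with covariance $\sum_l\gamma_l^2R_l$. Their means are
$$[\![F]\!]=\mathsf m:=\mathrm i\sum_l\alpha_l\bar\lambda_lR_lt,\qquad[\![F_0]\!]=0.$$

The resolvent identity reads
$$R(\lambda)=R_s+(\lambda/\bar\lambda_s-1)(R_s-I)R(\lambda).$$
Apply it successively with blocks $s_1,\dots,s_L\in(D,5D]$. This writes $R(\lambda)$ as a polynomial in $\lambda$ of degree less than $L$, plus a remainder. The moment conditions on $\alpha$ remove the polynomial from $\mathsf m$, leaving
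$$\mathsf m=\mathrm i\,(R_{s_1}-I)\cdots(R_{s_L}-I)\sum_l\alpha_l\bar\lambda_l\pi_s(l)R_lt,\qquad\pi_s(l):=\prod_{p=1}^L\Big(\frac{\bar\lambda_l}{\bar\lambda_{s_p}}-1\Big).\tag{11}$$
Here $|\pi_s(l)|\le1$, because $l>5D$.

**Step 3: an exact identity.** For $q=1,\dots,4$, let $\mathcal T_q$ be the set of ordered $L$-tuples of distinct blocks in $(qD,(q+1)D]$. With $B_s=z_{s,0}z_{s,0}^\top-I$, define
$$\Psi_q=\frac1{|\mathcal T_q|}\sum_{s\in\mathcal T_q}B_{s_1}\cdots B_{s_L}\,\xi_{q,s},\qquad\xi_{q,s}=2\sum_l\gamma_l\pi_s(l)z_{l,q}.$$
The column $z_{s,0}$ does not contribute to $Y\theta$, so $[\![B_s]\!]=R_s-I$. By (11), $[\![\Psi_q]\!]=\mathsf m$.

The five vectors $F_0,\Psi_1,\dots,\Psi_4$ depend on disjoint sets of columns. Therefore
$$\Big[\!\Big[\bigotimes_{q=1}^4(F_0+\Psi_q)\Big]\!\Big]=[\![(F_0+\mathsf m)^{\otimes4}]\!]=[\![F^{\otimes4}]\!].$$
The tensors on the left and right do not depend on $(T,t)$, and the equality holds for all $(T,t)$. Uniqueness of Fourier transforms gives
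$$\mathbb E\big[F^{\otimes4}\,\big|\,YY^\top,Y\theta\big]=\mathbb E\Big[\bigotimes_{q=1}^4(F_0+\Psi_q)\,\Big|\,YY^\top,Y\theta\Big].\tag{12}$$

The matrix $V$ is a function of the conditioning variables. Contracting (12) with $VV^\top\otimes VV^\top$ yields
$$\mathbb E\|V^\top F\|^4\le\mathbb E\prod_{q=1}^4\big(\|V^\top F_0\|+\|\Psi_q\|\big)\le\Big(\|V^\top F_0\|_{L^8}+\max_q\|\Psi_q\|_{L^2}\Big)^4.\tag{13}$$
For the last inequality, expand the product, apply Cauchy–Schwarz to each term, and use the independence of the $\Psi_q$.

**Step 4: the term $F_0$.** Changing the sign of any $z_{l,0}$ preserves $P'$, $YY^\top$ and $Y\theta$. It therefore preserves $V$. The Kahane–Khintchine inequality and (F1) give
$$\mathbb E\|V^\top F_0\|^8\lesssim\mathbb E\Big(\sum_l\gamma_l^2\|V^\top z_{l,0}\|^2\Big)^4\le r^4\,\mathbb E\Big\|\sum_l\gamma_l^2z_{l,0}z_{l,0}^\top\Big\|^4\lesssim(r\Omega)^4.$$

**Step 5: the terms $\Psi_q$.** Expand $\mathbb E\|\Psi_q\|^2$ over pairs $s,s'\in\mathcal T_q$. The matrices $B_s$ are centered, mutually independent, and independent of the vectors $\xi_{q,s}$. So a pair contributes only if $s'$ is a permutation of $s$. In that case $\xi_{q,s'}=\xi_{q,s}$, and $\mathbb E\|\xi_{q,s}\|^2\le4M\Omega$. By rotation invariance, the expected matrix product is a multiple of $I$. Hence
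$$\mathbb E\|\Psi_q\|^2\le\frac{4\Omega}{|\mathcal T_q|}\sum_{\tau\in\mathfrak S_L}\mathbb E\operatorname{tr}\big(B_L\cdots B_1B_{\tau(1)}\cdots B_{\tau(L)}\big),$$
where $B_1,\dots,B_L$ are independent copies of $zz^\top-I$.

Each copy occurs exactly twice, so only its covariance matters:
$$\mathbb EB_{ij}B_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}.$$
This is also the covariance of $G=(Z+Z^\top)/\sqrt2$, where $Z$ is an $M\times M$ standard Gaussian matrix. The sum over $\tau$ thus consists of $L!$ of the pairings in the Wick expansion of $\mathbb E\operatorname{tr}G^{2L}$. Every pairing contributes a nonnegative amount. By (F1) and $L\le M$, the sum is at most $M(C_2M)^L$ for an absolute constant $C_2$.

Choose $C_1\ge2C_2+1$. Then $|\mathcal T_q|\ge(D-L)^L\ge(2C_2M)^L$, and so $\mathbb E\|\Psi_q\|^2\le4M2^{-L}\Omega$. Together with Step 4 and (13), this proves (10). ∎

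## E Concentration lemmas

**Lemma E.1 (Mean of a sketched resolvent).** *Let $\Sigma\succeq0$ be trace class with eigenvalues $\mu_i$. Suppose $M\ge10$ and $\mathrm{df}_\Sigma(\nu)\le M/4$. Let $s_i$ be the columns of $S$ in an eigenbasis of $\Sigma$. Put $Q=(S\Sigma S^\top+\nu)^{-1}$ and $\kappa=\kappa(\nu)=M/\mathbb E\operatorname{tr}Q$. Then:*

1. *$\nu\le\kappa\le2\nu$ and $\kappa'(\nu)\ge1$.*
2. *$\mathbb Es_i^\top Qs_j=0$ for $i\ne j$, and $\mathbb Es_i^\top Qs_i\ge1/(\mu_i+C\nu)$.*
3. *$\big|\mathbb Es_i^\top Qs_i-1/(\mu_i+\kappa)\big|\lesssim M^{-1/2}\kappa/(\mu_i+\kappa)^2$.*

*Proof.* By concavity, $0\le M-\nu\,\mathbb E\operatorname{tr}Q\le\mathrm{df}_\Sigma(\nu)$. By Cauchy–Schwarz, $\kappa'=M\,\mathbb E\operatorname{tr}Q^2/(\mathbb E\operatorname{tr}Q)^2\ge1$. This proves part 1. The off-diagonal means vanish because $Q$ is unchanged when a column changes sign.

Let $Q_i$ be the resolvent with column $i$ removed, and let $q_i=s_i^\top Q_is_i$. Then $s_i^\top Qs_i=1/(\mu_i+1/q_i)$. We claim that
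$$\|q_i-1/\kappa\|_{L^2}\lesssim\frac1{\nu\sqrt M},\qquad\|1/q_i\|_{L^2}\lesssim\nu.\tag{14}$$

Given $Q_i$, the variable $q_i$ has mean $\operatorname{tr}Q_i/M$ and variance at most $2/(M\nu^2)$. Interlacing gives $|\operatorname{tr}Q_i-\operatorname{tr}Q|\le1/\nu$. Resampling one row of $S$ changes $\operatorname{tr}Q$ by at most $2/\nu$, so the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}Q)\lesssim M/\nu^2$. This proves the first bound in (14).

For the second bound, note that at most $M/2$ eigenvalues are at least $\nu$, and that the others sum to at most $M\nu/2$. Let $P$ project onto the orthogonal complement of $\{s_j:j\ne i,\ \mu_j\ge\nu\}$, and let $u=Ps_i/\|Ps_i\|$. By Cauchy–Schwarz,
$$\frac1{q_i}\le\frac{u^\top Q_i^{-1}u}{(u^\top s_i)^2}=\frac{\nu+\sum_{j\ne i:\,\mu_j<\nu}\mu_j(u^\top s_j)^2}{\|Ps_i\|^2}.$$
Given $P$ and $s_i$, the numerator has $L^2$ norm at most $2\nu$. The variable $M\|Ps_i\|^2$ is chi-squared with at least $M/2\ge5$ degrees of freedom. This proves (14).

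Part 2 now follows from Jensen's inequality. Part 3 follows from (14), Cauchy–Schwarz and
$$\Big|\frac1{\mu_i+1/q_i}-\frac1{\mu_i+\kappa}\Big|\le\frac{\kappa^2\,|q_i-1/\kappa|}{(\mu_i+\kappa)^2}\max\Big\{1,\frac1{\kappa q_i}\Big\}.\qquad∎$$

**Lemma E.2 (Independent modules cannot cancel).** *Let $Z_j\in\mathbb R^{M\times d}$ be standard Gaussian, and let $V_j\in\mathbb R^{M\times r_j}$ have orthonormal columns. Suppose the pairs $(Z_j,V_j)$ are independent across $j$, while $V_j$ may depend on $Z_j$ arbitrarily. If $d\ge C(M+W)$, then with probability at least $0.9$,*
$$\Big\|\sum_jZ_j^\top V_j\beta_j\Big\|^2\ge cd\,\|\beta\|^2\qquad\text{for all }\beta\in\mathbb R^W.$$

*Proof.* Let $J=(Z_1^\top V_1,\dots,Z_K^\top V_K)$, and let $\eta\in(0,1/2)$ be a small absolute constant. By (F1), $\|Z_j\|\le3\sqrt d$ for all $j$, except with probability $Ke^{-d/2}$. Condition on this event. The pairs remain independent.

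*A density bound.* Let $v$ be a unit vector determined by the $j$th pair. Take an $\eta$-net of the unit sphere of $\mathbb R^M$, of size at most $(3/\eta)^M$. Then $Z_j^\top v$ lies within $3\eta\sqrt d$ of $Z_j^\top v_0$ for some point $v_0$ of the net. Each $Z_j^\top v_0$ is standard Gaussian before conditioning.

Let $\zeta_j$ be independent and uniform on the ball of radius $\eta\sqrt d$. A union bound over the net shows that $Z_j^\top v+\zeta_j$ has density at most
$$2(3/\eta)^M4^d(2\pi)^{-d/2}\le4^d,$$
provided $d/M$ is large in terms of $\eta$.

*One coefficient vector.* Fix $\beta$ with $1/2\le\|\beta\|\le2$. Apply the density bound to $v=V_j\beta_j/\|\beta_j\|$ for each $\beta_j\ne0$. By (F5), the vector $J\beta+\sum_j\|\beta_j\|\zeta_j$ has density at most $(8\sqrt e)^d$.

The added sum is independent of $J$. By Markov's inequality, its norm is at most $4\eta\sqrt d$ with probability at least $3/4$. Bounding the volume of a ball of radius $8\eta\sqrt d$ gives
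$$\mathbb P\big(\|J\beta\|\le4\eta\sqrt d\big)\le(C_3\eta)^d$$
for an absolute constant $C_3$.

*All coefficient vectors.* We use random rounding, as in Livshyts (2021). Round the coordinates of a unit vector $\beta$, independently and without bias, to adjacent multiples of $\eta/\sqrt W$. The result $\beta'$ satisfies $\|\beta'-\beta\|\le\eta$ and
$$\mathbb E\|J(\beta'-\beta)\|^2\le\eta^2\|J\|_F^2/W\le9\eta^2d.$$
So if $\|J\beta\|\le\eta\sqrt d$ for some unit $\beta$, then $\|J\beta'\|\le4\eta\sqrt d$ for some lattice point with $1/2\le\|\beta'\|\le2$. There are at most $(C/\eta)^W$ such points.

The total failure probability is therefore at most $Ke^{-d/2}+(C/\eta)^W(C_3\eta)^d$. Choose $\eta\le1/(2C_3)$, and then take $d/(M+W)$ large. Since $K\le W$, this probability is at most $0.1$. ∎
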